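\documentclass[11pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{a4wide}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\setC}{{\mathbb C}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\bm}[1]{\begin{bmatrix}#1\end{bmatrix}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\range}{range}

\begin{document}
\title{A short proof of the generic invariant subspace perturbation theorem for a matrix with Jordan blocks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under a generic perturbation of size $t$, the Jordan blocks of size $\rho$ of an eigenvalue give rise to eigenvalues at a distance of order $t^{1/\rho}$ from it. H.~Xu described the corresponding invariant subspaces, with a fractional order for every block of a basis matrix. We give a short proof of his theorem, assuming only that the two Lidskii matrices of indices $\rho$ and $\rho+1$ are invertible. The invariant subspace equation is scaled so that it becomes a triangular system at $t=0$. One application of the implicit function theorem then gives the subspace and all the orders at once. The same system yields the coefficients of the zero and first fractional orders.
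\end{abstract}

\noindent{\bf Keywords} Invariant subspace, Jordan block, Perturbation, Diagonal scaling, Implicit function theorem

\noindent{\bf AMS subject classification} 15A18, 47A55, 65F15

\section{Introduction}
How invariant subspaces respond to a small change of a matrix is a basic question of matrix analysis. The answer is classical when the associated eigenvalues are separated from the others \cite{Kat,SteS}. That theory does not describe the subspaces that appear when a defective eigenvalue $\lambda_0$ of $A$ splits. Vishik and Lyusternik \cite{VisL} and Lidskii \cite{Lid} showed that, for generic $D$, the Jordan blocks of size $\rho$ produce eigenvalues of $A+tD$ at a distance of order $t^{1/\rho}$ from $\lambda_0$; see also \cite{AkiBG,Bau,MorBO}. Xu \cite[Theorems 2 and 3]{Xu} extended this to invariant subspaces, and found the order with which each eigenvector and generalized eigenvector of $A$ enters a basis. These results are applied to Hamiltonian matrices in \cite{MehX}.

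The proof in \cite{Xu}, the only one that we know of, has several stages. A Riccati equation removes the eigenvalues other than $\lambda_0$. Lidskii's scaling, block permutations and a block elimination lead to a partitioned pencil. A second Riccati equation gives a deflating subspace of this pencil, and the estimate $O(t^{1/\rho})$ for its solution is then improved block by block.

Our goal is to replace these stages by one substitution. We take the exponents in Xu's conclusion as the scaling. The scaled equations are polynomial in $t^{1/\rho}$, and at $t=0$ they can be solved one at a time. Hence their Jacobian is triangular, and the implicit function theorem finishes the proof. No Riccati equation or estimate of individual blocks is needed, and no result of \cite{Xu} or \cite{Lid} is used. Of the generic condition we need only the invertibility of the matrices $W_\rho$ and $W_{\rho+1}$ defined below.

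The theorems, and with them the exponents, are due to Xu. Scaling rows and columns by powers of $t^{1/\rho}$ before passing to the limit is Lidskii's idea; it is explained in \cite{MorBO}, and \cite{AkiBG} develops a general min-plus theory of such exponents. Regarding a normalized invariant pair as the solution of a nonlinear system is also standard, e.g., \cite{BetK}. What we add is the observation that, with these exponents, the system for the whole subspace is triangular and nonsingular in the limit.

Section~\ref{secpre} sets up the problem. Section~\ref{secmain} proves the main theorems, and Section~\ref{secfst} computes the first coefficients. Conclusions are in Section~\ref{seccon}.

We write $B^*$ and $B^T$ for the conjugate transpose and the transpose of $B$, and $\Lambda(B)$ for its spectrum. The symbol $O(z^c)$ stands for a matrix whose norm is at most a constant times $|z|^c$ as $z\to0$. The symbol $O([z^{c_1},\ldots,z^{c_m}]^T)$ stands for a matrix whose $\ell$th block row is $O(z^{c_\ell})$. We put $\chi(P)=1$ if the statement $P$ is true and $\chi(P)=0$ otherwise. Blocks may be void, and a void square matrix counts as invertible.

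\section{Preliminaries}\label{secpre}
We mostly keep the notation of \cite{Xu}. Let $A,D\in\setC^{n\times n}$, and let the eigenvalue $\lambda_0$ of $A$ have $s_i\ge0$ Jordan blocks of size $i$, for $i=1,\ldots,k$. Choose an invertible matrix $\bm{\Xi&\Xi_c}$, with inverse $\bm{\Sigma&\Sigma_c}^*$, such that
\[
\bm{\Sigma&\Sigma_c}^*A\bm{\Xi&\Xi_c}=\diag(\lambda_0I+N_1,\ldots,\lambda_0I+N_k,A_{22}),
\qquad \lambda_0\notin\Lambda(A_{22}).
\]
Here $N_i$ is the $i\times i$ block matrix with $I_{s_i}$ on the block superdiagonal and zeros elsewhere. Split $\Xi=\bm{\Xi_1&\ldots&\Xi_k}$ conformably, and split $\Xi_i=\bm{\Xi_{i1}&\ldots&\Xi_{ii}}$ into blocks of $s_i$ columns. Split $\Sigma$ in the same way. With $\Sigma_{i,i+1}:=0$ we have
\begin{equation}\label{chain}
\Sigma_{i\ell}^*(A-\lambda_0I)=\Sigma_{i,\ell+1}^*\quad(1\le\ell\le i),\qquad
\Sigma_c^*A=A_{22}\Sigma_c^*.
\end{equation}
The Lidskii matrices are
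\[
W_i=\wt\Sigma_i^*D\wt\Xi_i,\qquad
\wt\Xi_i=\bm{\Xi_{i1}&\Xi_{i+1,1}&\ldots&\Xi_{k1}},\qquad
\wt\Sigma_i=\bm{\Sigma_{ii}&\Sigma_{i+1,i+1}&\ldots&\Sigma_{kk}},
\]
and $W_{k+1}$ is void. The generic condition of \cite{Xu} is that all of them are invertible.

Fix $\rho$ with $s_\rho>0$. From now on we assume only that
\begin{equation}\label{gen}
W_\rho\ \text{ and }\ W_{\rho+1}\ \text{ are invertible.}
\end{equation}
Define
\[
G=\bm{G_{\rho+1}\\ \vdots\\ G_k}=-W_{\rho+1}^{-1}\wt\Sigma_{\rho+1}^*D\Xi_{\rho1},\qquad
V=\wt\Xi_\rho\bm{I_{s_\rho}\\G},\qquad
S_\rho=\Sigma_{\rho\rho}^*DV,
\]
where $G_i$ has $s_i$ rows, and put $G_\rho=I_{s_\rho}$. (Our $G$ is the matrix $G_\rho^{(\rho)}$ of \cite{Xu}.) Since $S_\rho$ is the Schur complement of $W_{\rho+1}$ in $W_\rho$, it is invertible. Let $E_1,\ldots,E_\rho\in\setC^{s_\rho\times\rho s_\rho}$ be the block rows of $I_{\rho s_\rho}$, and let
\[
\Theta_\rho=N_\rho+E_\rho^TS_\rho E_1=
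\bm{0&I&&\\&\ddots&\ddots&\\&&0&I\\S_\rho&&&0}.
\]
This matrix is invertible, its eigenvalues are the $\rho$th roots of those of $S_\rho$, and
\begin{equation}\label{shift}
E_\ell\Theta_\rho=E_{\ell+1}\quad(\ell<\rho),\qquad E_\rho\Theta_\rho=S_\rho E_1.
\end{equation}

Our main tool is the analytic implicit function theorem: if $F:\setC^m\times\setC\to\setC^m$ is analytic near $(y_0,0)$, $F(y_0,0)=0$, and $\partial_yF(y_0,0)$ is invertible, then there is a function $y(z)$, analytic near $0$, with $y(0)=y_0$ and $F(y(z),z)=0$.

\section{Invariant subspace perturbation}\label{secmain}
Put $z=t^{1/\rho}$. We look for $X\in\setC^{n\times\rho s_\rho}$ and $\Theta\in\setC^{\rho s_\rho\times\rho s_\rho}$ with
\begin{equation}\label{inv}
(A+z^\rho D)X=X(\lambda_0I+z\Theta).
\end{equation}
Write
\begin{equation}\label{ansatz}
X=\sum_{i=1}^k\sum_{\ell=1}^i z^{w_{i\ell}}\,\Xi_{i\ell}Y_{i\ell}+z^\rho\,\Xi_cY_c,
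\qquad
w_{i\ell}=\begin{cases}\rho-i+\ell-1,& i\le\rho,\\ \min\{\ell-1,\rho\},& i>\rho.\end{cases}
\end{equation}
We use the formula for $w_{i\ell}$ also when $\ell=i+1$, and we set $Y_{i,i+1}=0$. For $1\le\ell\le i$,
\begin{equation}\label{weights}
\begin{aligned}
w_{i\ell}&\ge0, &&\text{with equality exactly when $\ell=1$ and $i\ge\rho$,}\\
w_{i,\ell+1}&\le\rho, &&\text{with equality exactly when $\ell\ge\min\{i,\rho\}$,}\\
w_{i,\ell+1}&\le w_{i\ell}+1, &&\text{with equality exactly when $\ell\le\rho$.}
\end{aligned}
\end{equation}
Premultiply (\ref{inv}) by $z^{-w_{i,\ell+1}}\Sigma_{i\ell}^*$ and by $z^{-\rho}\Sigma_c^*$. By (\ref{chain}), for $z\ne0$ equation (\ref{inv}) is equivalent to
\begin{equation}\label{sys}
\begin{aligned}
Y_{i,\ell+1}+z^{\rho-w_{i,\ell+1}}\,\Sigma_{i\ell}^*DX-z^{1+w_{i\ell}-w_{i,\ell+1}}\,Y_{i\ell}\Theta&=0
\qquad(1\le\ell\le i\le k),\\
(A_{22}-\lambda_0I)Y_c+\Sigma_c^*DX-zY_c\Theta&=0,
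\end{aligned}
\end{equation}
where $X$ abbreviates (\ref{ansatz}). By (\ref{weights}) no exponent is negative, so this is a polynomial system in $z$, $\Theta$ and the $Y$'s.

Let $Y_\rho$ be the block column formed by $Y_{\rho1},\ldots,Y_{\rho\rho}$, and $U$ the one formed by $Y_{\rho+1,1},\ldots,Y_{k1}$. At $z=0$ the matrix $X$ becomes $X_0=\Xi_{\rho1}Y_{\rho1}+\wt\Xi_{\rho+1}U$. By (\ref{weights}), the equations (\ref{sys}) at $z=0$ are the following, each listed once:
\begin{align}
W_{\rho+1}U+\wt\Sigma_{\rho+1}^*D\Xi_{\rho1}Y_{\rho1}&=0 &&(i>\rho,\ \ell=i),\tag{a}\\
N_\rho Y_\rho+E_\rho^T\Sigma_{\rho\rho}^*DX_0-Y_\rho\Theta&=0 &&(i=\rho),\tag{b}\\
Y_{i,\ell+1}+\chi(\ell=i)\,\Sigma_{ii}^*DX_0-Y_{i\ell}\Theta&=0 &&(i<\rho,\ \ell=i,\ldots,1),\tag{c}\\
Y_{i,\ell+1}+\chi(\ell\ge\rho)\,\Sigma_{i\ell}^*DX_0-\chi(\ell\le\rho)\,Y_{i\ell}\Theta&=0 &&(i>\rho,\ \ell=1,\ldots,i-1),\tag{d}\\
(A_{22}-\lambda_0I)Y_c+\Sigma_c^*DX_0&=0.\tag{e}
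\end{align}
In the order listed, these equations determine one block after another. This gives the main theorem, which is \cite[Theorem 2]{Xu}.

\begin{theorem}\label{thm1}
Assume (\ref{gen}). For sufficiently small $t>0$ there are a matrix $X\in\setC^{n\times\rho s_\rho}$ of full column rank and a matrix $\wh\Theta_\rho$, both convergent power series in $z=t^{1/\rho}$, such that
\[
(A+tD)X=X(\lambda_0I+z\wh\Theta_\rho),\qquad \wh\Theta_\rho=\Theta_\rho+O(z),
\]
\[
X=\wt\Xi_\rho\bm{I_{s_\rho}&0\\G&0}+\sum_{i=1}^k\Xi_i\wt X_i+\Xi_c\,O(t),
\]
where $\wt X_\rho=\diag(0_{s_\rho},zI_{s_\rho},\ldots,z^{\rho-1}I_{s_\rho})$ and
\[
\wt X_i=\begin{cases}
O([z^{\rho-i},z^{\rho-i+1},\ldots,z^{\rho-1}]^T),& i<\rho,\\
O([z,z,z^2,\ldots,z^{\rho-1},z^\rho,\ldots,z^\rho]^T),& i>\rho.
\end{cases}
\]
\end{theorem}

\begin{proof}
Fix $Y_\rho=I$ in (\ref{sys}), and take $\Theta$ and the remaining $Y$'s as the unknowns. Each of the equations (a)--(e) contains just one unknown that did not occur before it, and is affine in that unknown:
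\begin{itemize}
\item In (a) it is $U$, with coefficient $W_{\rho+1}$. Thus $U=GE_1$ and $X_0=VE_1$.
\item In (b) it is $\Theta$, with coefficient $-I$. Thus $\Theta=N_\rho+E_\rho^TS_\rho E_1=\Theta_\rho$.
\item In (c) it is $Y_{i\ell}$, multiplied on the right by $-\Theta=-\Theta_\rho$.
\item In (d) it is $Y_{i,\ell+1}$, with coefficient $I$.
\item In (e) it is $Y_c$, with coefficient $A_{22}-\lambda_0I$.
\end{itemize}
The list contains every unknown once, and all the coefficients are invertible. So (\ref{sys}) has a solution at $z=0$, and there its Jacobian with respect to the unknowns is block triangular with invertible diagonal blocks. By the implicit function theorem the solution extends to analytic functions $Y_{i\ell}(z)$, $Y_c(z)$ and $\Theta=\wh\Theta_\rho(z)$. Define $X$ by (\ref{ansatz}). Then (\ref{inv}) holds, and $X$ has full column rank for $z\ne0$ because
\begin{equation}\label{norm}
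\Sigma_\rho^*X=\diag(I_{s_\rho},zI_{s_\rho},\ldots,z^{\rho-1}I_{s_\rho}).
\end{equation}

The constant term in the asserted formula for $X$ is $VE_1=X(0)$. Put $\wt X_i=\Sigma_i^*(X-X(0))$. If $w_{i\ell}>0$, the $\ell$th block row of $\wt X_i$ is $z^{w_{i\ell}}Y_{i\ell}(z)$. If $w_{i\ell}=0$, it is $Y_{i1}(z)-Y_{i1}(0)$, which is $0$ for $i=\rho$ and $O(z)$ for $i>\rho$. These are the asserted forms, and the remaining term of $X$ is $t\,\Xi_cY_c(z)$.
\end{proof}

The same equations show that $X$ accounts for all the eigenvalues whose distance from $\lambda_0$ has exact order $z$. The count below is Lidskii's determinant argument \cite{Lid,MorBO}, carried out with our scaling.

\begin{proposition}\label{prop}
Assume (\ref{gen}), and let $0<a<|\mu|<b$ for all $\mu\in\Lambda(\Theta_\rho)$. For sufficiently small $t>0$, $\range X$ is the sum of the generalized eigenspaces of $A+tD$ for the eigenvalues with $az<|\lambda-\lambda_0|<bz$.
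\end{proposition}

\begin{proof}
In (\ref{sys}) let the $Y$'s have one column, leave $Y_\rho$ free, and replace $\Theta$ by a scalar $\mu$. This is a square linear system. Its determinant $p(z,\mu)$ is a polynomial, and for $z\ne0$ it equals $\det(A+z^\rho D-(\lambda_0+z\mu)I)$ times a nonzero factor independent of $\mu$. At $z=0$, eliminating $U$ by (a) turns (b) into $(\Theta_\rho-\mu I)Y_\rho=0$, and the system becomes block triangular. Hence
\[
p(0,\mu)=\pm\det W_{\rho+1}\,\det(\Theta_\rho-\mu I)\,\mu^{q}\det(A_{22}-\lambda_0I),\qquad q=\sum_{i<\rho}is_i.
\]
By Rouch\'e's theorem, $p(z,\cdot)$ has exactly $\rho s_\rho$ zeros in $a<|\mu|<b$ when $z$ is small. So the sum of generalized eigenspaces has dimension $\rho s_\rho$. It contains $\range X$, because $\Lambda(\wh\Theta_\rho)$ lies in this annulus, and the dimensions agree.
\end{proof}

Thus the subspace is determined by the eigenvalues, and (\ref{norm}) fixes its basis. The basis constructed in \cite{Xu} also satisfies (\ref{norm}), so $X$ and $\wh\Theta_\rho$ are the same matrices as there.

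\medskip
We turn to a part of these eigenvalues. Let $\bm{\Phi&\Phi_c}$ be invertible with
\begin{equation}\label{split}
\Theta_\rho\bm{\Phi&\Phi_c}=\bm{\Phi&\Phi_c}\diag(\Omega,\Omega_c),\qquad
\Lambda(\Omega)\cap\Lambda(\Omega_c)=\emptyset,
\end{equation}
and put $Q_1=E_1\Phi$. By (\ref{shift}), $E_\ell\Phi=Q_1\Omega^{\ell-1}$. The next result is \cite[Theorem 3]{Xu}.

\begin{theorem}\label{thm2}
Assume (\ref{gen}) and (\ref{split}). For sufficiently small $t>0$ there are a matrix $H$ of full column rank and a matrix $C$, both convergent power series in $z=t^{1/\rho}$, such that
\[
(A+tD)H=HC,\qquad C=\lambda_0I+z\Omega+O(z^2),
\]
\[
H=\wt\Xi_\rho\bm{I_{s_\rho}\\G}Q_1+\sum_{i=1}^k\Xi_iH_i+\Xi_c\,O(t).
\]
For $i\ne\rho$ the block rows of $H_i$ have the orders stated for $\wt X_i$ in Theorem~\ref{thm1}, and
\[
H_\rho=\bm{0&(zQ_1\Omega)^T&\ldots&(z^{\rho-1}Q_1\Omega^{\rho-1})^T}^T+O([z,z^2,\ldots,z^\rho]^T).
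\]
\end{theorem}

\begin{proof}
Consider the equation
\begin{equation}\label{small}
\wh\Theta_\rho(z)(\Phi+\Phi_cZ)-(\Phi+\Phi_cZ)\wh\Omega=0
\end{equation}
for $(Z,\wh\Omega)$. At $z=0$ it has the solution $(0,\Omega)$, where its derivative is
\[
(\dot Z,\dot\Omega)\mapsto\Phi_c(\Omega_c\dot Z-\dot Z\Omega)-\Phi\dot\Omega.
\]
This map is invertible, since the Sylvester operator $\dot Z\mapsto\Omega_c\dot Z-\dot Z\Omega$ is invertible when the two spectra are disjoint. So (\ref{small}) has an analytic solution $Z=O(z)$, $\wh\Omega=\Omega+O(z)$. Take $H=X(\Phi+\Phi_cZ)$ and $C=\lambda_0I+z\wh\Omega$. Both factors of $H$ have full column rank, and $(A+tD)H=HC$. Finally,
\[
\Sigma_{i\ell}^*H=z^{w_{i\ell}}\bigl(Y_{i\ell}(0)\Phi+O(z)\bigr),\qquad \Sigma_c^*H=O(t),
\]
with $Y_{\rho\ell}(0)\Phi=Q_1\Omega^{\ell-1}$ and $Y_{i1}(0)\Phi=G_iQ_1$ for $i\ge\rho$. This is the stated form of $H$.
\end{proof}

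The three corollaries in \cite[Section 3]{Xu} are the cases in which $\Omega$ is $1\times1$, $\rho=1$, and $\rho=k$.

\begin{remark}
Section 3 of \cite{Xu} assumes that all of $W_1,\ldots,W_k$ are invertible, which implies (\ref{gen}). The theorem statements there list only $W_1,\ldots,W_\rho$, but they involve $G$, which is defined through $W_{\rho+1}^{-1}$. So (\ref{gen}) holds on either reading. Example~\ref{ex} below shows that the assumption on $W_{\rho+1}$ cannot be dropped.
\end{remark}

\begin{remark}
Lidskii's column scaling, used in \cite{Xu}, has the exponents $\ell-1$ for $i\le\rho$ and $\max\{0,\rho-i+\ell-1\}$ for $i>\rho$. In (\ref{ansatz}) the two expressions $\ell-1$ and $\rho-i+\ell-1$ change places, and the exponents are capped at $\rho$. With Lidskii's choice, the scaled blocks with $i<\rho$, and those with $i>\rho$ and $\ell>1$, tend to zero, and their rates must be found separately. With (\ref{ansatz}), it is enough to know that the scaled blocks are analytic.
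\end{remark}

\section{First fractional order coefficients}\label{secfst}
We finish by deriving from (\ref{sys}) the coefficients that are the subject of \cite[Section 4]{Xu}. Solving (c)--(e) with the help of (\ref{shift}) gives
\[
Y_{i\ell}(0)=\begin{cases}
\Sigma_{ii}^*DVS_\rho^{-1}E_{\rho-i+\ell},& i<\rho,\\
G_iE_\ell,& \ell\le\rho\le i,\\
(G_iS_\rho-\Sigma_{i\rho}^*DV)E_1,& \ell=\rho+1\le i,\\
-\Sigma_{i,\ell-1}^*DVE_1,& \rho+1<\ell\le i,
\end{cases}
\]
and $Y_c(0)=-(A_{22}-\lambda_0I)^{-1}\Sigma_c^*DVE_1$. These are the coefficients of the powers displayed in (\ref{ansatz}). Collect the terms with exponent one in
\[
J=\sum_{\ell\le i,\ w_{i\ell}=1}\Xi_{i\ell}Y_{i\ell}(0)+\chi(\rho=1)\,\Xi_cY_c(0).
\]
For $\rho\ge2$ this reads
\[
J=\Bigl(\Xi_{\rho-1,1}\Sigma_{\rho-1,\rho-1}^*DVS_\rho^{-1}+\sum_{i=\rho}^k\Xi_{i2}G_i\Bigr)E_2.
\]
Let $K$ be the block column formed by $Y_{ii}(0)$, $i=\rho+1,\ldots,k$.

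\begin{theorem}\label{thm3}
Assume (\ref{gen}). Then $X=VE_1+zX^{(1)}+O(z^2)$ and $\wh\Theta_\rho=\Theta_\rho+z\Delta+O(z^2)$, where
\begin{align*}
X^{(1)}&=J+\wt\Xi_{\rho+1}W_{\rho+1}^{-1}\bigl(K\Theta_\rho-\wt\Sigma_{\rho+1}^*DJ\bigr),\\
\Delta&=E_\rho^T\Sigma_{\rho\rho}^*DX^{(1)}+E_{\rho-1}^T\Sigma_{\rho,\rho-1}^*DVE_1,
\end{align*}
and the last term is absent if $\rho=1$. If (\ref{split}) also holds, let $\Psi$ and $\Psi_c$ be the two block rows of $\bm{\Phi&\Phi_c}^{-1}$, and let $Z_1$ solve $\Omega_cZ_1-Z_1\Omega=-\Psi_c\Delta\Phi$. Then the matrices constructed in Theorem~\ref{thm2} satisfy
\begin{align*}
H&=VQ_1+z\bigl(X^{(1)}\Phi+VE_1\Phi_cZ_1\bigr)+O(z^2),\\
C&=\lambda_0I+z\Omega+z^2\,\Psi\Delta\Phi+O(z^3).
\end{align*}
\end{theorem}

\begin{proof}
Since $Y_\rho$ is constant, (\ref{ansatz}) gives $X^{(1)}=J+\wt\Xi_{\rho+1}U'(0)$. For $\ell=i>\rho$, equation (\ref{sys}) is $\Sigma_{ii}^*DX=zY_{ii}\wh\Theta_\rho$. Its terms of order $z$ give
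\[
W_{\rho+1}U'(0)+\wt\Sigma_{\rho+1}^*DJ=K\Theta_\rho,
\]
and the formula for $X^{(1)}$ follows. For $i=\rho$, equation (\ref{sys}) is
\[
E_\ell\wh\Theta_\rho=E_{\ell+1}+z^{\rho-\ell}\Sigma_{\rho\ell}^*DX,\qquad E_{\rho+1}:=0,
\]
and its terms of order $z$ give $\Delta$. The terms of order $z$ in (\ref{small}) are
\[
\Delta\Phi+\Phi_c\bigl(\Omega_cZ'(0)-Z'(0)\Omega\bigr)-\Phi\wh\Omega'(0)=0.
\]
Premultiplying by $\Psi$ and $\Psi_c$ gives $\wh\Omega'(0)=\Psi\Delta\Phi$ and $Z'(0)=Z_1$. Insert these in $H=X(\Phi+\Phi_cZ)$ and $C=\lambda_0I+z\wh\Omega$.
\end{proof}

\begin{example}\label{ex}
Let
\[
A+tD=\bm{0&t&0\\0&0&1\\t&ct&0},\qquad \det(\lambda I-A-tD)=\lambda^3-ct\lambda-t^2.
\]
Here $\lambda_0=0$, $s_1=s_2=1$, $\Xi=I$, $W_1=\bm{0&1\\1&c}$ and $W_2=c$. For $c\ne0$ and $\rho=2$, Theorem~\ref{thm3} gives
\[
X=\bm{0&z/c\\1&0\\0&z}+O(z^2),\qquad \wh\Theta_2=\bm{0&1\\c&z/c}+O(z^2).
\]
The corresponding eigenvalues are $\pm\sqrt{ct}+t/(2c)+O(t^{3/2})$, in agreement with the cubic. For $c=0$ the matrix $W_1$ is still invertible, but every eigenvalue has modulus $t^{2/3}$. Hence, for $\rho=1$, equation (\ref{inv}) has no solution with $X\ne0$ and $\Theta$ bounded as $t\to0$.
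\end{example}

\section{Conclusions}\label{seccon}
When $W_\rho$ and $W_{\rho+1}$ are invertible, the scaling (\ref{ansatz}) turns the invariant subspace equation into a regular perturbation of a triangular system. Xu's main theorem, with all its block orders, then follows from the implicit function theorem. The same system gives convergent expansions and their first coefficients. If one of the two matrices is singular, other exponents can occur, and we have not treated that case.

\end{document}
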